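\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The Worst-Case Price of Sharing Normalized Gaussian Geometry across Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal Gaussian representations often store one set of primitives and give each modality its own attributes. In the normalized model of Gaussian Primitive Fusion, a large enough shared set is known to suffice, but its size has not been compared with that of separate representations. We determine this size in the worst case, up to logarithms. Suppose that $M$ modalities on a $d$-dimensional cube each have their own $K$ primitives, with attributes in $[-1,1]$. For a fixed normalization offset and a fixed, sufficiently small uniform error, a shared representation needs order $MK^{\min(M,d)}$ primitives in the worst case, even with unrestricted attributes, and this many always suffice up to logarithms. For a pair of images the price is quadratic, and it can be forced by two images with the same edges. We also show that anisotropy controls the price. For $N$ source primitives of aspect ratio at most $\kappa$ and at least inverse-polynomial thickness, $N\min(N,\kappa)^{d-1}$ shared primitives suffice up to logarithms. This order is optimal for bounded attributes when $d\ge2$ and $\kappa$ exceeds a power of $\log N$.
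\end{abstract}

\section{Introduction}

Sensors of different kinds observe the same scene, so it is natural to describe their images with common spatial supports and separate values. Gaussian Primitive Fusion (GPF)~\cite{gpf} builds heterogeneous-resolution fusion on this idea. It fits one list of anisotropic Gaussians $g_k$ to all modalities and expands each modality in the normalized basis $g_k/(\epsilon+\sum_jg_j)$. Its authors prove that a sufficiently large shared list approximates any finite collection of continuous sources~\cite[Theorem~A.1]{gpf}, and they report better fusion scores with shared geometry than with independent geometries. Work on three-dimensional splatting reports an opposing effect: modalities placed on common primitives can conflict and produce redundant representations~\cite{mmone}.

These observations raise a quantitative question. If each modality has a compact representation, how large must a shared one be? For additive Gaussian sums the answer is immediate, because the lists can be concatenated. Normalization invalidates this argument. A primitive added for one modality enters the denominator of every other modality, even when its other attributes are zero. Multiplying the denominators restores a common one, but produces about $K^M$ terms from $M$ lists of length $K$.

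We show that this growth is unavoidable until the number of modalities reaches the spatial dimension, and that it stops there. All results concern the normalized model of~\cite{gpf}, with a fixed offset $\epsilon$ and source attributes in $[-1,1]$. Lower bounds are worst-case statements at sufficiently small error. There are three contributions.
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item For uniform approximation, the worst-case shared size is $MK^{\min(M,d)}$ up to logarithms. The lower bound allows arbitrary centers, covariances and real attributes.
\item In the same sense, $K$ normalized Gaussians are worth $K^d$ additive Gaussians. The conversion bound does not depend on their scales or aspect ratios.
\item For bounded attributes and $N$ source primitives of at least inverse-polynomial thickness and aspect ratio at most $\kappa$, the size is $N\min(N,\kappa)^{d-1}$ up to logarithms, provided $d\ge2$ and $\kappa$ is at least polylogarithmic. For images, a nearly quadratic gap persists at inverse-polylogarithmic mean pixel error if the shared primitives also have a minimum thickness.
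\end{enumerate}

\section{Related Work}

\paragraph{Gaussian image and multimodal representations.}
GaussianImage sums Gaussians~\cite{gaussianimage}, Image-GS normalizes the largest weights at each pixel~\cite{imagegs}, and three-dimensional splatting uses alpha compositing~\cite{kerbl}. MMOne~\cite{mmone} and ThermoSplat~\cite{thermosplat} relieve conflicts between modalities through modality-specific opacities. Multi-task mixtures of experts face a similar choice between one gate and several~\cite{mmoe}. These comparisons are empirical. We know of no earlier superlinear lower bound on the cost of sharing a normalized Gaussian basis.

\paragraph{Approximation by Gaussians.}
Hangelbroek and Ron~\cite{hr} and Erb, Hangelbroek and Ron~\cite{ehr} obtain wavelet and curvelet rates with additive Gaussians. Our Lemma~\ref{lem:atom} follows their scheme of deconvolving a localized function and discretizing the convolution. Kim et al.~\cite{mlp} prove a lower bound for resolving a surface with Gaussians of bounded amplitude and anisotropy. Normalized Gaussians on a regular grid are analyzed in~\cite{gpf,he}. These works measure a target by its regularity. Our targets are measured by the size of their own representations.

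\paragraph{Sources of the techniques.}
Am\'endola, Engstr\"om and Haase~\cite{aeh} use crossings of thin Gaussians to create many modes. Parity as an obstruction goes back to Minsky and Papert~\cite{mp}. Clearing denominators is a standard device in threshold complexity~\cite{brs}, as is the correlation method for bounded weights~\cite{hajnal}. Our construction with bounded attributes is Shepard approximation~\cite{shepard} on a cover by a slowly varying metric~\cite[Section~1.4]{hormander}.

\section{The Price of Shared Geometry}

\subsection{Sources and shared fits}

Fix $\Omega=[0,1]^d$ and $\epsilon\in(0,1]$. A \emph{primitive} is a function
\[
 g(x)=\exp\bigl(-\tfrac12|x-p|_A^2\bigr),\qquad |v|_A^2=v^\top Av,\quad A\succ0,\quad p\in\R^d .
\]
The \emph{precision} $A$ is the inverse covariance. The \emph{thickness} of $g$ is $\lambda_{\max}(A)^{-1/2}$, its \emph{length} is $\lambda_{\min}(A)^{-1/2}$, and its \emph{aspect ratio} is length divided by thickness. A \emph{geometry} is a finite list of primitives, with repetitions allowed and counted. Together with real \emph{attributes} $c_k$, it defines the field
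\begin{equation}
 f(x)=\frac{\sum_kc_kg_k(x)}{\epsilon+\sum_kg_k(x)} .
 \label{eq:field}
\end{equation}
A \emph{source} is such a field with attributes in $[-1,1]$. A \emph{$\delta$-fit of size $n$} for sources $f_1,\dots,f_M$ consists of one geometry with $n$ primitives and $M$ attribute vectors whose fields satisfy $\sup_\Omega|\widehat f_m-f_m|\le\delta$ for all $m$. The attributes of a fit are unrestricted unless stated otherwise.

Let $S(M,K)$ be the least $n$ such that any $M$ sources, each with at most $K$ primitives, have a $\delta$-fit of size at most $n$. Throughout, $0<\delta<1$. Positive constants $c,C$ depend only on $d$ and may change from line to line. The accuracy threshold $\delta_d>0$ also depends only on $d$ and is fixed in Lemma~\ref{lem:parity}.

\subsection{Unrestricted fits}

\begin{theorem}[Price of sharing and value of normalization]
\label{thm:main}
Let $K\ge2d$, $M\ge1$ and $\delta\le\delta_d$. Put $\mu=\min(M,d)$ and $\Lambda=\log(eK/(\epsilon\delta))$.
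\begin{enumerate}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{Shared size.} With $C_{\epsilon,\delta}$ depending only on $d,\epsilon,\delta$,
\begin{equation}
 c\,MK^{\mu}\ \le\ S(M,K)\ \le\ C_{\epsilon,\delta}\,MK^{\mu}\log^{2d}K .
 \label{eq:main}
\end{equation}
Moreover, $S(M,K)\le C\delta^{-1}MK^d\Lambda^{2d}$ for every $M$.
\item \textbf{Additive size.} Every source with at most $K$ primitives is within $\delta$, uniformly on $\R^d$, of a linear combination of at most $CK^d\Lambda^{2d}$ primitives. For some such source, every linear combination within $\delta$ on $\Omega$ has at least $cK^d$ terms.
\end{enumerate}
\end{theorem}

The exponent is therefore two for any number $M\ge2$ of images. For volumes it is two when $M=2$ and three when $M\ge3$.

For the upper bound we split a normalized field into $O(K^d)$ iterated differences. A pivoting rule makes each difference smooth on the scale of the ellipsoid on which it is concentrated, so that polylogarithmically many Gaussians approximate it (Appendix~\ref{app:upper}). For the lower bound we use $\mu$ families of thin slabs. A linear combination of $\mu$ sources records the parity of the number of slabs through a point. Each crossing then requires a shared primitive that varies along all $\mu$ axes, and one such primitive can serve only boundedly many generic crossings (Appendix~\ref{app:lower}).

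\subsection{Bounded attributes at finite resolution}

The lower bound above uses very thin sources, and the upper bound may use large attributes. The next theorem has neither feature. It is proved in Appendix~\ref{app:finite}.

\begin{theorem}[Dependence on anisotropy]
\label{thm:finite}
Let $N\ge1$ be an integer and let $P,\kappa,B\ge1$.
\begin{enumerate}[leftmargin=1.5em,itemsep=3pt]
\item \textbf{Construction.} Consider any number of sources with at most $N$ primitives in total, all of thickness at least $1/P$ and aspect ratio at most $\kappa$. They have a $\delta$-fit with attributes in $[-1,1]$ and size at most
\[
 C\delta^{-d-1}\log^{5d/2}\!\Bigl(\frac{eNP}{\epsilon\delta}\Bigr)\;N\min(N,\kappa)^{d-1}.
\]
\item \textbf{Optimality.} Let $d\ge2$ and $R=B^2\log^{3d/2}(eNB/\epsilon)$, and suppose $\min(N,\kappa)\ge CR$. There are $d$ sources as in part~1, with $P=N^2$, for which every $\delta_d$-fit with attributes in $[-B,B]$ has size at least
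\[
 cR^{-d}\,N\min(N,\kappa)^{d-1}.
\]
\item \textbf{Mean pixel error.} Let $d=2$ and divide $\Omega$ into $J\times J$ pixels. Let $0<\sigma\le1$ and $R=B^2\sigma^{-1}\log^{5/2}(eJB/\epsilon)$, and suppose $J\ge CR$. There are two sources, each with at most $2J+2$ primitives, with the following property. If two fields with attributes in $[-B,B]$ share at most $cJ^2/R^2$ primitives of thickness at least $\sigma/J$, then their mean absolute errors over the pixel centers sum to at least $c/R^2$.
\end{enumerate}
\end{theorem}

In part~3, either image alone needs a number of primitives proportional to its side length. For fixed $B,\sigma,\epsilon$, fitting both to the stated accuracy needs one primitive per pixel, up to logarithms.

\section{Discussion}

\paragraph{Common edges do not remove the cost.}
The hard pair of images has the form $s/(\epsilon+b+s)$ and $s/(\epsilon+2b+s)$, where $s$ is a sum of slabs and $b\approx1$ is a wide primitive. The two sources use the same centers and covariances. They differ by one extra copy of $b$. Apart from the small variation of $b$, each is an increasing function of the other.

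\paragraph{Two ways to keep sharing inexpensive.}
By Theorem~\ref{thm:finite}, sources of bounded aspect ratio and inverse-polynomial thickness can be merged at fixed accuracy with polylogarithmic overhead. Alternatively, one can change Eq.~\eqref{eq:field} by giving each primitive one opacity per modality, used in both numerator and denominator. Concatenation with opacities in $\{0,1\}$ is then exact and has size at most $MK$. A single opacity in $[0,1]$ common to all modalities leaves the lower bound in Eq.~\eqref{eq:main} intact (Appendix~\ref{app:crossings}).

\paragraph{Scope.}
The lower bounds concern worst-case size, so they are compatible with the benchmark advantage of sharing reported in~\cite{gpf}. The constants are not optimized, and for $M<d$ our constant $C_{\epsilon,\delta}$ contains the factor $\epsilon^{-M}$. We do not treat alpha compositing or the convergence of fitting algorithms.

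\section{Conclusion}

At fixed offset and fixed small uniform error, sharing a normalized Gaussian geometry among $M$ sources of size $K$ costs $MK^{\min(M,d)}$ primitives in the worst case, up to logarithms. The cost arises where elongated primitives cross under a common denominator. It remains open whether the logarithms can be removed, and whether the lower bound in terms of $\kappa$ holds for unrestricted attributes.

\appendix

\section{Constructing unrestricted fits}
\label{app:upper}

This appendix proves the upper bounds in Theorem~\ref{thm:main}. Write $r_k(x)=|x-p_k|_{A_k}$ and $[K]=\{1,\dots,K\}$. For any list of at most $K$ primitives and any $\Lambda\ge\log(eK/\epsilon)$,
\begin{equation}
 \sum_k(1+r_k^2)\,g_k\le C\Lambda\Bigl(\epsilon+\sum_kg_k\Bigr).
 \label{eq:moment}
\end{equation}
Indeed, a term with $r_k^2\le4\Lambda$ is at most $5\Lambda g_k$, and any other term is at most $Ce^{-r_k^2/4}\le C\epsilon/K$.

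\subsection{A pivoted decomposition}

Fix a source $f$ with $K$ primitives. For $I\subseteq[K]$ put $D_I=\epsilon+\sum_{k\in I}g_k$ and $f_I=\sum_{k\in I}c_kg_k/D_I$. For $T$ disjoint from $I$ define
\[
 \Delta_Tf_I=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f_{I\cup T'},\qquad A_T=\sum_{j\in T}A_j .
\]

\begin{lemma}
\label{lem:pivot}
The field $f$ is a sum of at most $dK^d$ terms $\Delta_Tf_I$, each with $1\le|T|\le d$ and $A_k\preceq4^dA_T$ for all $k\in I\cup T$.
\end{lemma}

\begin{proof}
For any ordering of $I$, with $I_{<j}$ the set of predecessors of $j$, telescoping gives
\begin{equation}
 \Delta_Tf_I=\Delta_Tf_\emptyset+\sum_{j\in I}\Delta_{T\cup\{j\}}f_{I_{<j}} .
 \label{eq:telescope}
\end{equation}
We apply this identity in $d$ rounds, starting from $T=\emptyset$, $I=[K]$ and $V_0=\R^d$. A term entering round $t$ carries a subspace $V_{t-1}$. Order its set $I$ by increasing
\[
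 \lambda(j)=\max\{|v|_{A_j}:v\in V_{t-1},\ |v|=1\}
\]
and apply Eq.~\eqref{eq:telescope}. Set aside the term $\Delta_Tf_\emptyset$. It vanishes if $T=\emptyset$ and otherwise satisfies the required inequality trivially. For the term indexed by $j$, record $j_t=j$, $\lambda_t=\lambda(j)$ and a unit maximizer $u_t$, and pass the term to the next round with $V_t=V_{t-1}\cap u_t^\perp$. In total at most $K+\dots+K^d$ terms result.

Consider a term $\Delta_Tf_I$ that completes all $d$ rounds. Its vectors $u_1,\dots,u_d$ are orthonormal. By the orderings, $|u_s|_{A_k}\le\lambda_s$ for $k\in I$ and for $k=j_t$ with $t\ge s$. Since $u_t$ is an eigenvector of the form $A_{j_t}$ restricted to $V_{t-1}$, we have $u_t^\top A_{j_t}u_s=0$ for $s>t$. For $v=\sum_sv_su_s$ it follows that
\[
 u_t^\top A_{j_t}v=\lambda_t^2v_t+\sum_{s<t}v_s\,u_t^\top A_{j_t}u_s .
\]
Cauchy--Schwarz for $A_{j_t}$ gives $\lambda_t|v_t|\le|v|_{A_T}+\sum_{s<t}\lambda_s|v_s|$. By induction, $\lambda_t|v_t|\le2^{t-1}|v|_{A_T}$. Hence $|v|_{A_k}\le\sum_t\lambda_t|v_t|\le2^d|v|_{A_T}$ for $k\in I$. For $k\in T$ we have $A_k\preceq A_T$.
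\end{proof}

Fix one term $h=\Delta_Tf_I$ from the lemma. Affine changes of variable preserve the class of primitives, so we may assume that $A_T=\Id$ and that $\sum_{j\in T}r_j^2$ is minimized at the origin. Then $\sum_{j\in T}r_j(x)^2\ge|x|^2$, and therefore $\min_{j\in T}g_j(x)\le e^{-|x|^2/(2d)}$. For $k\in I\cup T$,
\[
 g_k(x+iy)=g_k(x)\exp\bigl(\tfrac12|y|_{A_k}^2-i(x-p_k)^\top A_ky\bigr).
\]
Since $A_k\preceq4^d\Id$, for $|y|\le1$ this has modulus at most $Cg_k(x)$ and differs from $g_k(x)$ by at most $C|y|(1+r_k(x))g_k(x)$. Equation~\eqref{eq:moment} and Cauchy--Schwarz now give, for every $I'\subseteq I\cup T$,
\[
 |D_{I'}(x+iy)|\ge\tfrac12D_{I'}(x)\quad\text{and}\quad|f_{I'}(x+iy)|\le C
 \qquad\text{when }|y|\le\rho:=c\Lambda^{-1/2}.
\]
For any $j\in T$, the function $h$ is a signed sum of $2^{|T|-1}$ differences
\[
 f_{I'\cup\{j\}}-f_{I'}=g_j\,(c_j-f_{I'})/D_{I'\cup\{j\}} .
\]
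Choosing $j$ to minimize $g_j(x)$, we find that $h$ is holomorphic near $\{|y|\le\rho\}$ and satisfies
\begin{equation}
 |h(x+iy)|\le C\epsilon^{-1}e^{-|x|^2/(2d)}\qquad(|y|\le\rho).
 \label{eq:tube}
\end{equation}

\subsection{Conversion to additive Gaussians}

\begin{lemma}
\label{lem:atom}
Let $0<\rho\le1\le L$. Suppose $h$ is real on $\R^d$, holomorphic near $\{x+iy:|y|\le\rho\}$, and bounded on that set by $e^{-|x|^2/(2d)}$. Then $h$ is within $Ce^{-L}$ on $\R^d$ of a real linear combination of at most $C(L^{3/2}/\rho)^d$ primitives.
\end{lemma}

\begin{proof}
Let $X,Y$ be independent centered normal vectors with covariance $\sigma^2\Id$ and density $\gamma$, where $\sigma=\rho/(4\sqrt L)$. Define
\[
 u(x)=\E\bigl[h(x+iY)\mathbf 1_{|Y|\le\rho/2}\bigr].
\]
The event $\mathcal E=\{|X|^2+|Y|^2\le\rho^2/4\}$ has probability at least $1-2^de^{-L}$. Both this event and the law of $X+iY$ are invariant under multiplication of $X+iY$ by $e^{i\theta}$. The mean value property gives $\E[h(x+X+iY)\mathbf 1_{\mathcal E}]=h(x)\Pr(\mathcal E)$. Hence $|u*\gamma-h|\le Ce^{-L}$.

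The function $u$ extends holomorphically to $|y|\le\rho/2$ with the same bound as $h$. Fix $x$. Shifting the contour by $\rho/2$ shows that $t\mapsto u(t)\gamma(x-t)$ has Fourier transform at most $e^{2L-\rho|\xi|/2}$ in modulus. Poisson summation with mesh $a=\rho/(4L)$ yields
\[
 \Bigl|a^d\sum_{t\in a\Z^d}u(t)\gamma(x-t)-u*\gamma(x)\Bigr|
 \le\sum_{k\in\Z^d\setminus\{0\}}e^{2L-4\pi L|k|}\le Ce^{-L}.
\]
Since $a\le\sigma$, we have $a^d\sum_t\gamma(x-t)\le C$. Dropping the nodes with $|t|>\sqrt{2dL}$ therefore costs at most $Ce^{-L}$. At most $C(\sqrt L/a)^d$ nodes remain, and we take real parts of their coefficients.
\end{proof}

Apply the lemma to $c\epsilon h$ for each term $h$, using Eq.~\eqref{eq:tube} and $L=C\Lambda$. Each $h$ is then approximated within $\delta/(dK^d)$ by $C\Lambda^{2d}$ primitives. Summing proves the upper bound in part~2 of Theorem~\ref{thm:main}.

\subsection{A common denominator}

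\paragraph{Any number of modalities.}
Approximate each $f_m$ within $\delta/2$ by an additive sum $a_m$, and pool the primitives. This gives $a_m=\sum_{k\le n_0}b_{mk}G_k$ with $n_0\le CMK^d\Lambda^{2d}$. Give $G_k$ the attributes $Qb_{mk}$, where $Q=\lceil20(n_0+1)/\delta\rceil$. Add $Q$ copies, with zero attributes, of a primitive that is at least $1-\delta/20$ on $\Omega$. On $\Omega$ the denominator equals $Q(1+\theta(x))$ with $|\theta|\le\delta/20$. Thus $\widehat f_m=a_m/(1+\theta)$ is within $\delta/2$ of $a_m$. This proves $S(M,K)\le C\delta^{-1}MK^d\Lambda^{2d}$, which gives the upper bound in Eq.~\eqref{eq:main} for $M\ge d$.

\paragraph{Fewer modalities than dimensions.}
Let $M<d$, and let $D$ be the product of the $M$ source denominators. A product of primitives is a multiple of a primitive, with factor in $(0,1]$. Expanding gives
\[
 D=\epsilon^M+\sum_{l\le n_0}w_lG_l,\qquad f_mD=\sum_{l\le n_0}c_{ml}w_lG_l,
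\]
with $n_0<(K+1)^M$, $0<w_l\le1$ and $|c_{ml}|\le1$. Equation~\eqref{eq:field} has no weights, so we replace them by multiplicities. Fix $\eta\in(0,1)$ and $Q\ge1$. Round each $Qw_l$ independently to an adjacent integer $n_l$ with mean $Qw_l$. Put $c_{0l}=1$ and
\[
 Z_m(x)=\sum_lc_{ml}(n_l-Qw_l)G_l(x),\qquad m=0,\dots,M.
\]
The summands are bounded by one and the variance is at most $QD(x)$. Bernstein's inequality gives
\[
 \Pr\bigl(|Z_m(x)|>\eta QD(x)\bigr)\le2\exp(-\eta^2Q\epsilon^M/3).
\]

Let $\tau=\eta\epsilon^M/n_0$, and classify points $x$ by the vector $(\lfloor G_l(x)/\tau\rfloor)_l$. Each condition $G_l(x)\ge j\tau$ is a linear inequality in the monomials of degree at most two, so there are at most $(Cn_0/\tau)^C$ classes. Within a class, $Z_m$ and $D$ vary by at most $\eta\epsilon^M$. Take $Q=C\eta^{-2}\epsilon^{-M}\log(eK/(\epsilon\eta))$. A union bound over one point per class gives a rounding with $|Z_m|\le3\eta QD$ everywhere, for all $m$.

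Use $n_l$ copies of $G_l$ with attributes $c_{ml}$. Add $\lceil Q\epsilon^M\rceil$ copies, with zero attributes, of a primitive that is at least $1-\eta$ on $\Omega$. Since $Q\epsilon^M\ge1/\eta$, the new denominator is $QD(1+O(\eta))$ on $\Omega$. The numerators are $QD(f_m+O(\eta))$. With $\eta=c\delta$ this is a $\delta$-fit of size at most $(Q+1)(K+1)^M$, which completes the upper bound.

\section{Lower bound for unrestricted fits}
\label{app:lower}

\subsection{Parity from several sources}

\begin{lemma}
\label{lem:parity}
There are $\theta_d,\delta_d\in(0,1/4)$ with the following property. For every $1\le\mu\le d$ and $\epsilon\in(0,1]$ there are reals $\alpha_0,\dots,\alpha_\mu$ with $\sum_m|\alpha_m|\le C$ such that
\[
 (-1)^j\Bigl(\alpha_0+\sum_{m=1}^\mu\alpha_my_m\Bigr)\ge\frac12
\]
whenever $j\in\{0,\dots,\mu\}$, $s\ge0$, $|s-j|\le\theta_d$, $1-\theta_d\le b\le1$, and $|y_m-s/(\epsilon+mb+s)|\le\delta_d$ for all $m$.
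\end{lemma}

\begin{proof}
By partial fractions, the functions $1$ and $s/(\epsilon+m+s)$, $m\in[\mu]$, form a basis of the functions $P(s)/\prod_m(\epsilon+m+s)$ with $\deg P\le\mu$. So exactly one combination takes the value $(-1)^j$ at each $s=j\in\{0,\dots,\mu\}$. Its coefficients are continuous in $\epsilon\in[0,1]$, hence bounded. Uniform continuity supplies $\theta_d$ and $\delta_d$.
\end{proof}

All our hard examples have the following form. Take a list of primitives, called \emph{slabs}, with sum $s(x)$, and a primitive $b(x)\ge1-\theta_d$ on $\Omega$. For $m\in[\mu]$, source $m$ consists of the slabs with attribute one and $m$ copies of $b$ with attribute zero. Thus $f_m=s/(\epsilon+mb+s)$. Given fields $\widehat f_m$ on a shared geometry $g_1,\dots,g_n$, put $g_0=\epsilon$ and
\begin{equation}
 D=\sum_{k=0}^ng_k,\qquad U=D\Bigl(\alpha_0+\sum_m\alpha_m\widehat f_m\Bigr)=\sum_{k=0}^n\beta_kg_k .
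 \label{eq:U}
\end{equation}
At any $x\in\Omega$ where all errors are at most $\delta_d$, and for $j\in\{0,\dots,\mu\}$, the lemma gives
\begin{equation}
 |s(x)-j|\le\theta_d\quad\Longrightarrow\quad(-1)^jU(x)\ge D(x)/2 .
 \label{eq:sign}
\end{equation}

\subsection{Limits of bounded Gaussian sums}

The coefficients $\beta_k$ may be arbitrarily large and may cancel. The next lemma describes what such cancellations can produce.

\begin{lemma}
\label{lem:limit}
Fix $n$. Let $U_\nu=\sum_{k=0}^n\beta_{k,\nu}e^{q_{k,\nu}}$ on $\R^\mu$, where the $\beta_{k,\nu}$ are real and the $q_{k,\nu}$ are real polynomials of degree at most two vanishing at the origin. Suppose $\limsup_\nu|U_\nu(y)|<\infty$ for every $y$. Then, along a subsequence,
\[
 U_\nu\to\sum_{k\in\mathcal K}P_ke^{q_k}\quad\text{almost everywhere},
\]
where $\mathcal K\subseteq\{0,\dots,n\}$, each $P_k$ is a polynomial, and $q_{k,\nu}\to q_k$ for $k\in\mathcal K$.
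\end{lemma}

\begin{proof}
\emph{Step 1: coalescing exponents.} In one complex variable, let $\mathcal F(n,m)$ consist of the functions $F=\sum_{k=1}^nP_ke^{q_k}$ with $\deg P_k\le m$, where each $q_k$ has degree at most two and coefficients of modulus at most one. Write $\|F\|_r=\sup_{|z|\le r}|F(z)|$. We claim:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|F\|_{r'}\le C(n,m,r,r')\|F\|_r$ for $0<r<r'$;
\item a locally uniform limit of such functions, with all $q_k\to0$, is a polynomial of degree bounded in terms of $n$ and $m$.
\end{enumerate}
Both are trivial for $n=0$. The function $\mathcal LF=e^{q_n}(e^{-q_n}F)^{(m+1)}$ belongs to $\mathcal F(n-1,2m+1)$. Induction bounds $\|\mathcal LF\|_{r'}$ by a multiple of $\|\mathcal LF\|_{r/2}$, and Cauchy's estimate bounds the latter by a multiple of $\|F\|_r$. Taylor's formula of order $m$ for $e^{-q_n}F$ at the origin then proves (i). For (ii), if $F_\nu\to F$ then $\mathcal LF_\nu\to F^{(m+1)}$, and induction applies.

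Now let $F_\nu\not\equiv0$ be linear combinations of at most $n+1$ exponentials of quadratics on $\mathbb C^\mu$, with all exponents tending to zero. Divide $F_\nu$ by its maximum modulus on the complex unit ball. Applying (i) on complex lines through the origin shows that these quotients are locally uniformly bounded. A subsequence converges locally uniformly to a nonzero entire function. By (ii), its homogeneous parts above a fixed degree vanish, so it is a polynomial.

\emph{Step 2: separation of scales.} Pass to a subsequence along which each difference $q_{k,\nu}-q_{l,\nu}$ converges or tends to infinity in norm. Group the indices whose differences tend to zero. After a further passage we may discard the groups whose sums vanish identically. By Step~1, each remaining group $G$ has sum
\[
 e^{r_{G,\nu}}\bigl(P_G+o(1)\bigr),\qquad P_G\ne0,
\]
where $P_G$ is a polynomial and $r_{G,\nu}$ is the exponent of a fixed member of $G$ plus a real constant.

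Pass to a subsequence again, so that each $r_{G,\nu}$ and each $r_{G,\nu}-r_{G',\nu}$ either converges, or tends to infinity in norm with a convergent direction. In the second case it tends to $+\infty$ or $-\infty$ at almost every point. Merge groups with convergent differences into classes. The class of $G$ has sum $e^{r_{G,\nu}}(H+o(1))$, where
\[
 H=\sum_{G'\text{ in the class}}P_{G'}\,e^{\lim_\nu(r_{G',\nu}-r_{G,\nu})}.
\]
The exponents in $H$ have pairwise nonconstant differences. Such exponentials are linearly independent over the polynomials, so the analytic function $H$ is nonzero almost everywhere.

At almost every $y$, one class therefore dominates all the others. Boundedness of $U_\nu(y)$ forces every $r_{G,\nu}(y)$ to be bounded above. Thus groups with divergent $r_{G,\nu}$ tend to zero almost everywhere, and the other groups have limits of the stated form.
\end{proof}

\subsection{Counting crossings}
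\label{app:crossings}

Put $J=\lfloor K/\mu\rfloor-1\ge K/(3\mu)$ and $Q=\lfloor M/\mu\rfloor$. Choose numbers $t_{a,i,j}\in(0,1)$, for $a\in[Q]$, $i\in[\mu]$, $j\in[J]$, that are algebraically independent over $\mathbb Q$. For small $w>0$ and each $a$, form $\mu$ sources as above from $b(x)=e^{-w^2|x|^2/2}$ and the $\mu J$ slabs
\[
 \exp\Bigl(-\frac{(x_i-t_{a,i,j})^2}{2w^2}-\frac{w^2}{2}\sum_{l\ne i}x_l^2\Bigr).
\]
Each source has at most $K$ primitives. Any remaining sources are taken to be zero. We restrict all functions to the face $x_{\mu+1}=\dots=x_d=0$, and take gradients and Hessians within it. The \emph{crossings} of family $a$ are the $J^\mu$ points $(t_{a,1,j_1},\dots,t_{a,\mu,j_\mu})$.

Along some sequence $w\to0$ these sources have $\delta_d$-fits of one size $n\le S(M,K)$. Let $A_k$ be the Hessian of $-\log g_k$; we suppress the dependence on $w$. Pass to a subsequence along which each $w^2A_k$, and each $w\nabla\log g_k(z)$ with $z$ a crossing, converges or tends to infinity in norm. Say that $k\ge1$ \emph{serves} $z$ if both quantities converge and $A_k^\infty=\lim w^2A_k$ satisfies $A_k^\infty e_i\ne0$ for every $i\in[\mu]$.

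\paragraph{Every crossing is served.}
Suppose a crossing $z$ is not served, and form $U$ from its family by Eq.~\eqref{eq:U}. Since $D\le n+1$, we have $|U|\le C(n+1)$ on $\Omega$. Apply Lemma~\ref{lem:limit} to $y\mapsto U(z+wy)$, with exponents $\log g_k(z+wy)-\log g_k(z)$. The limit $U_\infty=\sum_{k\in\mathcal K}P_ke^{q_k}$ is continuous and bounded on $\R^\mu$. Because $z$ is not served, the Hessian of each $q_k$ annihilates some $e_i$.

Fix $h>0$ with $\mu e^{-h^2/2}<\theta_d$, and let $\tau_i$ denote translation by $he_i$. If the Hessian of $q_k$ annihilates $e_i$, then $\tau_ie^{q_k}=\lambda e^{q_k}$ for a constant $\lambda>0$. A power of $\tau_i-\lambda$ then annihilates $P_ke^{q_k}$. So $U_\infty$ is annihilated by a product of such operators. They commute and preserve boundedness. For a bounded function $u$, the equation $(\tau_i-\lambda)u=0$ with $0<\lambda\ne1$ forces $u=0$, and $(\tau_i-1)^2u=0$ forces $(\tau_i-1)u=0$. Removing factors one at a time, we obtain $\prod_{i=1}^\mu(\tau_i-1)U_\infty=0$. At the origin this reads
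\begin{equation}
 \sum_{v\in\{0,1\}^\mu}(-1)^{\mu-|v|_1}\,U_\infty(hv)=0 .
 \label{eq:mixed}
\end{equation}

On the other hand, $s(z+wy)\to\sum_ie^{-y_i^2/2}$. For $y$ near $hv$, this limit differs from $\mu-|v|_1$ by less than $\theta_d$. By Eq.~\eqref{eq:sign} and continuity of $U_\infty$, every summand in Eq.~\eqref{eq:mixed} is at least $\epsilon/2$. This is a contradiction.

\paragraph{A primitive serves at most $\mu^\mu$ crossings.}
If $k$ serves $z$ and $z'$, then $wA_k(z-z')$ is bounded, so $A_k^\infty(z-z')=0$. A generic vector $v$ in the range of $A_k^\infty$ has no zero coordinate. All crossings served by $k$ thus lie on a hyperplane $v\cdot z=v_0$ with $v_1\cdots v_\mu\ne0$. Normalize $v_\mu=1$. The field $\mathbb F=\mathbb Q(v_0,\dots,v_{\mu-1})$ has transcendence degree at most $\mu$.

Select crossings on this hyperplane greedily, each with a coordinate that occurs in none of the earlier ones. Suppose $\mu+1$ can be selected, and mark one new coordinate of each. Solving the hyperplane equations in order places all marked numbers in the field generated by $\mathbb F$ and the unmarked $t_{a,i,j}$. That field has transcendence degree less than the total number of the $t_{a,i,j}$, contradicting their independence. The selection therefore stops after at most $\mu$ points. Every crossing on the hyperplane takes each of its coordinates from these points, which leaves at most $\mu^\mu$ possibilities.

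\medskip
Together the two claims give $n\ge Q(J/\mu)^\mu\ge cMK^\mu$, the lower bound in Eq.~\eqref{eq:main}.

The only properties of the fit used here are that $U$ is a combination of a constant and $n$ Gaussians, and that $\epsilon\le D\le n+1$. They persist with common opacities in $[0,1]$. They also hold for additive approximations, with $D=1$. In particular, if every source of size at most $K$ had an additive $\delta_d$-approximation with $n'$ terms, the case $M=d$ would give $dn'\ge(J/d)^d$. This completes the proof of Theorem~\ref{thm:main}.

\section{Bounded attributes and finite resolution}
\label{app:finite}

\subsection{Construction from a joint metric}

We prove part~1 of Theorem~\ref{thm:finite}. Put $\Lambda=\log(eNP/(\epsilon\delta))$. Let $j$ range over all source primitives and set $\omega_j=(1+r_j^2)^{-1}$. Let $\Gamma$ be either of the matrix fields
\[
 \Gamma_1(x)=\Id+\sum_j\omega_j(x)A_j,\qquad
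 \Gamma_2(x)=\max\bigl\{1,\max_j\omega_j(x)\|A_j\|\bigr\}\,\Id .
\]
In both cases $\Id\preceq\Gamma$ and $\omega_jA_j\preceq\Gamma$. Suppose $|x'-x|_{\Gamma(x)}\le1/2$. Then $|r_j(x')-r_j(x)|\le\frac12\omega_j(x)^{-1/2}$, so $\frac14\Gamma(x)\preceq\Gamma(x')\preceq4\Gamma(x)$. For a source $f$ with denominator $D$,
\[
 \partial_vf=\frac1D\sum_k(c_k-f)\,\partial_vg_k,\qquad|\partial_vg_k|\le(1+r_k^2)\,g_k\,|v|_\Gamma .
\]
Equation~\eqref{eq:moment} and integration along the segment give
\begin{equation}
 |f(x')-f(x)|\le C\Lambda\,|x'-x|_{\Gamma(x)}\qquad\text{if }|x'-x|_{\Gamma(x)}\le1/2 .
 \label{eq:lip}
\end{equation}

\paragraph{Volume.}
Let $\Omega'=[-1,2]^d$ and $V=\int_{\Omega'}\sqrt{\det\Gamma}$. For $\Gamma_2$, the substitution $y=A_j^{1/2}(x-p_j)$ maps $\Omega'$ to a set $E_j$ of measure at most $(3P)^d$. Hence
\[
 V\le3^d+\sum_j\frac{\|A_j\|^{d/2}}{\sqrt{\det A_j}}\int_{E_j}(1+|y|^2)^{-d/2}\,dy\le CN\kappa^{d-1}\Lambda .
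\]
For $\Gamma_1$, write each $r_j^2$ as a sum of squares of $d$ affine functions with gradients of norm at most $P$. Adjoin the $d$ coordinate functions. This gives at most $d(N+1)$ affine functions $\ell$ such that, on $\Omega'$,
\[
 \Gamma_1\preceq5\sum_\ell\frac{\nabla\ell\,\nabla\ell^\top}{1+\ell^2}.
\]
By Cauchy--Binet,
\[
 \sqrt{\det\Gamma_1}\le C\sum_{\ell_1,\dots,\ell_d}|\det(\nabla\ell_1,\dots,\nabla\ell_d)|\prod_{i=1}^d(1+\ell_i^2)^{-1/2}.
\]
In each nonzero term use $\ell_1,\dots,\ell_d$ as coordinates. Each ranges over an interval of length at most $CP$, so the term has integral at most $C\Lambda^d$. Thus $V\le CN^d\Lambda^d$. The better of the two choices satisfies
\[
 V\le C\Lambda^dN\min(N,\kappa)^{d-1}.
\]

\paragraph{The fit.}
Let $t=\delta/(C_0^2\Lambda^{3/2})$, where $C_0$ is a large constant depending on $d$. Choose a maximal family of points $x_k\in\Omega$ whose ellipsoids $\{|x-x_k|_{\Gamma(x_k)}\le t\}$ are disjoint. Each ellipsoid lies in $\Omega'$ and contributes at least $ct^d$ to $V$, so there are $n_0\le CVt^{-d}$ points. By maximality, the ellipsoid of any $x\in\Omega$ meets that of some $x_k$. Then $\Gamma(x_k)\preceq16\Gamma(x)$, and $|x-x_k|_{\Gamma(x_k)}\le5t$.

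Let $G_k$ have center $x_k$ and precision $\Gamma(x_k)/t^2$, so that $\sum_kG_k\ge e^{-13}$ on $\Omega$. Take $Q=\lceil3e^{13}/\delta\rceil$ copies of each $G_k$, with attributes $f_m(x_k)\in[-1,1]$. Then
\[
 \widehat f_m(x)-f_m(x)=\frac{Q\sum_k\bigl(f_m(x_k)-f_m(x)\bigr)G_k(x)-\epsilon f_m(x)}{\epsilon+Q\sum_kG_k(x)} .
\]
The term $\epsilon f_m$ contributes at most $\delta/3$. Indices with $|x-x_k|_{\Gamma(x_k)}\le C_0t\sqrt\Lambda$ contribute at most $C\delta/C_0$, by Eq.~\eqref{eq:lip}. The others contribute at most $2e^{13}n_0e^{-C_0^2\Lambda/2}$. Since $n_0\le C_0^{2d}e^{C\Lambda}$, both bounds are below $\delta/3$ for large $C_0$. The size $Qn_0$ is as claimed.

\subsection{A local correlation bound}

\begin{lemma}
\label{lem:local}
Let $d\ge2$, $J\ge1$, $B\ge1$, $0<\sigma\le1$ and $L\ge\log(eJB/\epsilon)$. For a suitable constant $C$, put $\varrho=CB^2L^{d+1/2}\sigma^{1-d}$. There are signs $\xi_i(t)$, $i\in[d]$, $t\in[J]$, such that $\chi(z)=\prod_i\xi_i(z_i)$ has the following property.

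Let $G_0=\epsilon$, and let $G_1,\dots,G_n$, with $n\le e^{dL}$, be primitives of thickness at least $\sigma$ multiplied by factors in $(0,1]$. Let $|\beta_k|\le B$. Suppose that $z_0\in\Z^d$, that $\mathcal B=\{z\in\Z^d:|z-z_0|\le\varrho\}$ lies in $[J]^d$, and that
\begin{equation}
 \chi(z)\sum_{k=0}^n\beta_kG_k(z)\ge\frac14\sum_{k=0}^nG_k(z)\qquad(z\in\mathcal B).
 \label{eq:margin}
\end{equation}
Then some $G_k$ with $k\ge1$ has its center within $2\varrho$ of $z_0$.
\end{lemma}

\begin{proof}
With $C_1$ large, set
\[
 \tau=e^{-(2d+7)L},\qquad r=C_1B^2L^d\sigma^{1-d},\qquad\varrho=2r\sqrt{2\log(1/\tau)},\qquad W(z)=e^{-|z-z_0|^2/(2r^2)}.
\]
We may assume $J\ge\varrho\ge1/\sigma$, since otherwise no ball fits. All norms of functions below are $\ell^p(\mathcal B)$ norms.

\emph{Choice of signs.} Consider all admissible $z_0$ and all $H=WG$ with $\|H\|_\infty\ge\tau$, where $G$ is any function allowed as a $G_k$. The quadratic $-\log H$ is nonnegative, has Hessian at most $2\sigma^{-2}\Id$, and is at most $\log(1/\tau)$ at a point of $[J]^d$. Its coefficients are therefore bounded by $e^{CL}$. Rounding them gives a family of at most $e^{CL}$ functions that approximates every such $H$ within $\tau$ in $\ell^1(\mathcal B)$.

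Choose the signs independently and uniformly. For fixed $H'$, the sum $X=\sum_{\mathcal B}\chi H'$ is a multilinear polynomial of degree $d$ in the signs, with $\E X^2=\|H'\|_2^2$. Bonami's inequality~\cite[Chapter~9]{odonnell} states that $(\E|X|^q)^{1/q}\le(q-1)^{d/2}(\E X^2)^{1/2}$ for $q\ge2$. Thus $|X|\le e\,q^{d/2}\|H'\|_2$ with probability at least $1-e^{-q}$. Take $q=CL$ and a union bound over the rounded family. Since $\tau\le\|H\|_2$, we obtain signs such that
\begin{equation}
 \Bigl|\sum_{\mathcal B}\chi H\Bigr|\le CL^{d/2}\|H\|_2
 \label{eq:bonami}
\end{equation}
for all the functions $H$ considered. The constant does not depend on $C_1$.

\emph{Distant primitives have small correlation.} Suppose no center lies within $2\varrho$ of $z_0$. Let $H_k=WG_k$ satisfy $\|H_k\|_\infty\ge\tau$, with the maximum attained at $z_*$. From $W(z_*)\ge\tau$ we get $|z_*-z_0|\le\varrho/2$. If $k\ge1$, then $G_k(z_*)\ge\tau$ at distance more than $\varrho$ from the center of $G_k$, so $G_k$ has length at least $r$. In all cases, the precision $A$ of $H_k$ has smallest eigenvalue in $[r^{-2},2r^{-2}]$ and largest eigenvalue at most $2\sigma^{-2}$.

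The ellipsoid $E=\{|v|_A\le1\}$ has volume at least $cr\sigma^{d-1}$. By averaging, some translate of $\frac12E$ contains at least $2^{-d}\operatorname{vol}E$ lattice points. Taking differences shows that $E$ contains at least as many. For $v\in E\cap\Z^d$ we have $|v|\le r\le\varrho/2$, so $z_*\pm v\in\mathcal B$. The identity
\[
 H_k(z_*+v)\,H_k(z_*-v)=H_k(z_*)^2e^{-|v|_A^2}
\]
and maximality give $H_k(z_*+v)\ge H_k(z_*)/e$. Hence $\|H_k\|_1\ge cr\sigma^{d-1}\|H_k\|_\infty$. Combining this with $\|H_k\|_2^2\le\|H_k\|_1\|H_k\|_\infty$ and Eq.~\eqref{eq:bonami}, we get for large $C_1$
\[
 \Bigl|\sum_{\mathcal B}\chi H_k\Bigr|\le\frac{\|H_k\|_1}{8B}.
\]

Now multiply Eq.~\eqref{eq:margin} by $W$ and sum over $\mathcal B$. The indices with $\|H_k\|_\infty<\tau$ contribute at most $(n+1)BJ^d\tau\le\epsilon/100$ to the left side. Therefore
\[
 \frac14\sum_k\|H_k\|_1\le\frac18\sum_k\|H_k\|_1+\frac{\epsilon}{100},
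\]
which is impossible because $\|H_0\|_1\ge\epsilon$.
\end{proof}

\subsection{Proof of optimality}

We work in lattice units and rescale to $\Omega$ at the end. Given signs $\xi_i(t)$, a \emph{tile} is a copy of $[J]^d$ with one slab for each pair $(i,t)$ such that $\xi_i(t)=-1$. The slab has center $t$ and standard deviation $w$ in coordinate $i$. In every other coordinate it has center $J/2$ and standard deviation $C_2J$.

Choose $w$ small, $C_2$ large and then $\theta'\in(0,1/4)$ small, all depending only on $d$. For $z\in[J]^d$ and $|x-z|\le\theta'$, the slabs of the tile then sum at $x$ to within $\theta_d/2$ of $\#\{i:\xi_i(z_i)=-1\}$. Indeed, each slab through $z$ is close to one there, and the others sum to at most $2d\sum_{j\ge1}e^{-(j-1/4)^2/(2w^2)}$.

For part~2, take $J=\lfloor c\min(N,\kappa)\rfloor$, with $c$ so small that the aspect ratio $C_2J/w$ is at most $\kappa$ and $T=\lfloor N/(2d^2J)\rfloor\ge1$. Place $T$ tiles in a row at spacing $\lceil CJ\sqrt{\log N}\rceil$. Near any one tile, the slabs of all other tiles sum to at most $\theta_d/2$. Form $d$ sources from all the slabs and a wide isotropic primitive $b$, as after Lemma~\ref{lem:parity}. They have at most $d(TdJ+d)\le N$ primitives in total. The tiles and their unit neighborhoods lie in a cube of side $CN\sqrt{\log N}$. Scaling this cube to $\Omega$ leaves every thickness at least $N^{-2}$, since $N\ge CR$ is large.

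Consider a $\delta_d$-fit of size $n$ with attributes in $[-B,B]$. We may assume $n\le N^d$. The coefficients in Eq.~\eqref{eq:U} satisfy $|\beta_k|\le B':=CB$. Put $L=\log(eNB'/\epsilon)$ and $\sigma=cL^{-1/2}$. We use the signs that Lemma~\ref{lem:local} provides for $B',L,\sigma$, which do not depend on the fit. The radius $\varrho$ of that lemma is comparable to $R$.

By Eq.~\eqref{eq:sign}, the function $\chi(z)U-D/2$ is nonnegative within distance $\theta'$ of each tile point $z$. It is at least $-(B'+1)(n+1)$ everywhere. Let $\gamma$ be the centered normal density with covariance $\sigma^2\Id$. If the constant in $\sigma$ is small, $\gamma$ has mass at most $\epsilon/(4(B'+1)(n+1))$ outside the ball of radius $\theta'$. Since $D*\gamma\ge\epsilon$,
\[
 \chi(z)\,(U*\gamma)(z)\ge\tfrac12(D*\gamma)(z)-\tfrac\epsilon4\ge\tfrac14(D*\gamma)(z).
\]
This is Eq.~\eqref{eq:margin} for $G_k=g_k*\gamma$. For $k\ge1$, these are Gaussians with the original centers, peak at most one and thickness at least $\sigma$.

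Since $J\ge C\varrho$, the tiles contain at least $cT(J/\varrho)^d$ admissible points $z_0$ at mutual distances greater than $4\varrho$. By Lemma~\ref{lem:local}, each has its own primitive centered within $2\varrho$. Hence
\[
 n\ge cT(J/\varrho)^d\ge cR^{-d}N\min(N,\kappa)^{d-1}.
\]

\subsection{Mean error on a pixel grid}

For part~3, take $d=2$ and a single tile whose lattice points are the pixel centers. Use the signs of Lemma~\ref{lem:local} for $B'=CB$, the given $\sigma$ and $L=\log(eJB'/\epsilon)$. Then $\varrho$ is comparable to $R$, and each source has at most $2J+2$ primitives.

The shared primitives already have thickness at least $\sigma$ in lattice units, so we apply the lemma with $G_k=g_k$. There are at least $c_1(J/\varrho)^2$ admissible points $z_0$ at mutual distances greater than $4\varrho$, for an absolute constant $c_1\in(0,1]$. If $n\le\frac12c_1(J/\varrho)^2$, at least half of these points have no center within $2\varrho$. Equation~\eqref{eq:margin} fails somewhere in each of the corresponding disjoint balls. By Eq.~\eqref{eq:sign}, each ball contains a pixel at which one of the two errors exceeds $\delta_2$. The two mean absolute errors therefore sum to at least $c_1\delta_2/(2\varrho^2)\ge c/R^2$. This completes the proof of Theorem~\ref{thm:finite}.

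\end{document}
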